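# Exponential lower bounds for the additional sampling method Prox-SAM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prox-SAM is a variable metric proximal stochastic gradient method for sums of $N$ functions. It reuses each mini-batch, and it enlarges the batch only when a step fails a test on an additional sample. We study its complexity for non-negative components with Lipschitz continuous gradients. Suppose that the initial batch size $N_0$ is fixed, the additional sample has one element, and a batch of size $b$ is kept for up to $b$ iterations. For $p\le 1/2$ let $\Gamma=\sum_b N/b+(N/N_0)\log(1/p)$, where $b$ runs over the scheduled batch sizes below $N$. For large $N$, a sufficiently large fixed Lipschitz constant and $\varepsilon$ below a constant multiple of $N^{-1/2}$, the worst-case number of iterations needed to reach an $\varepsilon$-stationary point with probability $1-p$ is $e^{\Theta(\Gamma)}\varepsilon^{-2}$. This holds for every growth schedule and every admissible rule for the learning rates and metrics. For unit increments and fixed $p$ the bound is $N^{\Theta(N)}\varepsilon^{-2}$. The supremum of the expected number of iterations over the problem class is infinite. For diagonal metrics we also prove an exponential lower bound on a convex problem in the plane, whose non-convex components share a minimizer.

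**Keywords:** Additional sampling, Lower complexity bounds, Mini-batch reuse, Variable metrics

**MSC Classification:** 65K05, 90C15, 90C60

## 1 Introduction

We consider the regularized finite sum problem

$$\min_{x\in\mathbb R^d}\ H_{\mathcal N}(x):=f_{\mathcal N}(x)+R(x),\qquad f_{\mathcal N}=\frac1N\sum_{i=1}^Nf_i, \tag{1}$$

where the $f_i$ are smooth and $R$ is proper, lower semi-continuous and convex. Krklec Jerinkić, Porta, Ruggiero and Trombini [1] proposed the method Prox-SAM for (1). They showed that its limit points are almost surely stationary, with stronger conclusions for convex objectives. These results are asymptotic. We ask which complexity bound can be added to them.

### 1.1 Additional sampling methods

An additional sampling method computes a trial point from one mini-batch and tests it on a second, independent sample, which may be a single index [2–4]. A failed test causes the trial point to be discarded and the batch size to grow. Prox-SAM combines this test with a scaled proximal step and a line search. Like the methods in [4, 5], it keeps each mini-batch for several iterations.

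The analysis of such methods rests on a random index $\tilde k$ after which the true objective satisfies a descent inequality. The closest complexity result known to us concerns the related method AS-BOX [6, Theorem 3.5]. For components that are bounded below and have Lipschitz gradients, and under a heterogeneity condition, it gives an expected iteration count of order $\varepsilon^{-2}$. The constant involves a bound on the expected objective value at $\tilde k$, which is assumed to exist. A similar assumption is made in [7]. How far the objective can rise before $\tilde k$ is not estimated in these works.

### 1.2 Lower bounds

The problem class itself is easy. For non-negative components with Lipschitz gradients, the deterministic proximal gradient method needs $O(\varepsilon^{-2})$ iterations. When $R=0$, the stochastic gradient method with a tuned step needs $O(\varepsilon^{-4})$ iterations, independently of $N$ [8].

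Negative results are known for particular methods. Stochastic line searches can converge only to a neighbourhood of the solution [9]. Yang, Li, Fatkhullin and He [10] showed that gradient methods with untuned steps can need a time exponential in the Lipschitz constant. Their example first raises the objective and then leaves the iterate on an almost flat slope, and we borrow this two-stage plan.

The rise in [10] comes from overlong steps, which a line search prevents. In our examples the Lipschitz constant is fixed, and every accepted step passes both the line search and the additional test. The rise comes from random switching between asymmetric sawtooth functions. This mechanism is known in physics as a ratchet [11].

### 1.3 Contributions

Throughout, the $f_i$ and $R$ are non-negative, the gradients $\nabla f_i$ are $L$-Lipschitz, and $H_{\mathcal N}(x_0)\le\Delta$. In this summary $N_0$ is fixed, $N$ is large, the additional sample has one element, and a batch of size $b$ is kept for up to $b$ iterations. The exponent $\Gamma$ is as in the abstract. The lower bounds require $L$ to exceed a constant determined by the parameters of the method.

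(i) *A lower bound for all learning rates and metrics.* For $\varepsilon^2\le c\Delta/N$ there is an unconstrained problem in $\mathbb R^2$ on which, with probability greater than $p$, Prox-SAM needs more than $c\Delta e^{c\Gamma}/(N\varepsilon^2)$ iterations to reach an $\varepsilon$-stationary point. On the same event the objective eventually stays above $c\Delta e^{c\Gamma}$.

(ii) *A lower bound for a convex objective.* Suppose that the metrics are diagonal, as in all the implementations of [1], and that $\varepsilon\le c\Delta$. On a convex problem over a half-plane, with probability greater than $p$, the optimality gap exceeds $\varepsilon$ for $c\Delta e^{c\Gamma}/\varepsilon$ iterations. The components are not all convex.

(iii) *An upper bound with the same exponent.* We prove a bound of order $e^{O(\Gamma)}\varepsilon^{-2}$ for stationarity, in any dimension and with a regularizer. The exponent in (i) is therefore sharp up to a constant factor, for every schedule and every $p\le1/2$.

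The results of [1] thus cannot be strengthened to a bound polynomial in $N$ on this class, nor to a bound on the expected iteration count that is uniform over the class.

### 1.4 Outline of the paper

Section 2 recalls the algorithm and proves the lower and upper bounds. Section 3 applies them to specific parameter settings. Section 4 discusses their limits. Standard facts on the proximal step are proved in Appendix A.

### 1.5 Notations

- $\mathcal N=\{1,\dots,N\}$. For a sample $\mathcal B$ of indices, $f_{\mathcal B}$ is the average of the corresponding $f_i$, and $H_{\mathcal B}=f_{\mathcal B}+R$.
- $\mathcal M_\mu$, for $\mu\ge1$, is the set of symmetric matrices with spectrum in $[1/\mu,\mu]$, and $\|x\|_S^2=x^TSx$.
- For $x\in\operatorname{dom}R$,
$$q^{\alpha,S}_{\mathcal B}(x)=\min_v\Big\{\nabla f_{\mathcal B}(x)^T(v-x)+\frac1{2\alpha}\|v-x\|_S^2+R(v)-R(x)\Big\}\le0. \tag{2}$$
We write $\bar q_{\mathcal B}$ when $S$ is the identity and $\alpha$ is the parameter $\bar\alpha$ of Algorithm 1.
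- $G(x)=\big(x-\operatorname{prox}_{\bar\alpha R}(x-\bar\alpha\nabla f_{\mathcal N}(x))\big)/\bar\alpha$ and $T_\varepsilon=\inf\{k:\|G(x_k)\|\le\varepsilon\}$. If $R=0$, then $G=\nabla f_{\mathcal N}$.
- $a_1=\alpha_{min}/\mu$ and $a_2=\alpha_{max}\,\mu$.

## 2 The algorithm and its complexity analysis

### 2.1 The algorithm

Algorithm 1 restates the method of [1] with a prescribed schedule of batch sizes and additional samples of size $D$. Every new mini-batch, including the first, is a uniformly random subset of $\mathcal N$ of the current size $N_k$.

> **Algorithm 1 (Prox-SAM).** The data are $x_0\in\operatorname{dom}R$; $\eta,\beta\in(0,1)$; $c_{min},C_{max}>0$; $0<\alpha_{min}\le\bar\alpha\le\alpha_{max}$; $\mu\ge1$; tolerances $\zeta_k\ge0$ with $\sum_k\zeta_k\le\bar\zeta<\infty$; sizes $N_0=b_0<b_1<\dots<b_J=N$ with $J\ge1$; and positive integers $D$ and $m(b_j)$. Iteration $k$ uses the mini-batch $\mathcal N_k$.
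>
> **Step 1.** Select $\alpha_k\in[\alpha_{min},\alpha_{max}]$ and $S_k\in\mathcal M_\mu$.
>
> **Step 2.** Compute $q_k=q^{\alpha_k,S_k}_{\mathcal N_k}(x_k)$, the minimizer $v_k$ in (2), and $d_k=v_k-x_k$. If $q_k=0$, put $x_{k+1}=x_k$, draw a new batch of the same size, and end the iteration.
>
> **Step 3.** Take the largest $t_k\in\{1,\beta,\beta^2,\dots\}$ for which $\bar x_k=x_k+t_kd_k$ satisfies $H_{\mathcal N_k}(\bar x_k)\le H_{\mathcal N_k}(x_k)+\eta t_kq_k$.
>
> **Step 4.** If $N_k=N$, put $x_{k+1}=\bar x_k$ and end the iteration.
>
> **Step 5.** Draw a sample $\mathcal D_k$ of $D$ independent uniform indices and test
> $$H_{\mathcal D_k}(\bar x_k)\le H_{\mathcal D_k}(x_k)+c_{min}\,\bar q_{\mathcal D_k}(x_k)+C_{max}\zeta_k. \tag{3}$$
> If (3) fails, put $x_{k+1}=x_k$, draw a new batch of the next size, and end the iteration.
>
> **Step 6.** Put $x_{k+1}=\bar x_k$. If the batch has now served $m(N_k)$ iterations, draw a new one of the same size.

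An iteration is *idle* if it ends in Step 2, and it is a *rejection* if it ends in Step 5. A *cycle* consists of the iterations served by one draw of the mini-batch. Its *length* is the sum of $\|x_{k+1}-x_k\|$ over these iterations.

A *selection rule* is any way of performing Step 1. It may use full knowledge of the problem, the past of the run and the current mini-batch. This covers the Barzilai–Borwein, AdaGrad, Adam and AdaBelief rules of [1, Section 2.3].

**Assumption 1.** Each $f_i$ is non-negative with an $L$-Lipschitz gradient, $R$ is non-negative, and $H_{\mathcal N}(x_0)\le\Delta$.

For $1\le I\le J$ and $p\in(0,1/2]$ we put

$$\Lambda_I=\sum_{j=0}^{I-1}\frac N{b_j},\qquad \Gamma_I(p)=\Lambda_I+\frac N{N_0}\log\frac1p .$$

### 2.2 The lower bounds

Fix $\kappa\ge1$ and define

$$\gamma=\frac1{\kappa a_2},\qquad \sigma=\frac{a_1}{8\kappa^2a_2},\qquad r=\Big\lceil\frac{3\cdot10^5}{\eta\sigma^2}\Big\rceil,\qquad \theta=\frac{\sqrt\eta}{4r},$$

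$$\tau=\frac{\theta\sigma}8,\qquad \delta=\frac{\theta\sigma}{48\kappa r^2},\qquad c_1=10^{-4}\min\Big\{1,\frac{\tau\gamma\theta^2}{\mu^4}\Big\}.$$

In this subsection $c$ and $L_0$ denote positive constants that depend only on $\alpha_{min},\alpha_{max},\mu,\eta,\kappa$. The value of $c$ may change between occurrences.

**Assumption 2.** The index $I\in\{1,\dots,J\}$ is such that every $b\in\{b_0,\dots,b_{I-1}\}$ satisfies $bD\le\delta N$ and $b/\kappa\le m(b)\le\kappa b$.

Nothing is assumed about the later sizes.

In our examples only $r+1$ components are non-zero. A cycle whose batch contains one of them tends to multiply the objective by a constant greater than one. The additional samples of that cycle see a non-zero component with probability $O(bD/N)$. The size $b$ therefore survives for about $N/(bD)$ such cycles, which explains the exponent.

Some cycles move the iterate back down. The first lemma limits how far they can go.

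**Lemma 2.1.** *Let the $f_i$ and $R$ be non-negative. Suppose that a cycle with batch $\mathcal B$ of size $b<N$ starts at a point $z$ with $R(z)=0$, and that $m(b)\le\kappa b$. Then its length is at most*
$$\Big(\frac2{\gamma\eta}\sum_{i\in\mathcal B}f_i(z)\Big)^{1/2}.$$

*Proof* By Lemma A.1(a) and Step 3, each accepted step satisfies
$$\|x_{k+1}-x_k\|^2\le2a_2t_k|q_k|\le\frac{2a_2}\eta\big(H_{\mathcal B}(x_k)-H_{\mathcal B}(x_{k+1})\big).$$
The squared step lengths thus add up to at most $2a_2f_{\mathcal B}(z)/\eta$. There are at most $\kappa b$ steps, so the Cauchy–Schwarz inequality gives the claim. □

We now build the examples. Fix $\Delta>0$ and $p\in(0,1/2]$, and put

$$n_1=\Big\lfloor\frac{\Lambda_I}{10\kappa(r+1)D}\Big\rfloor,\qquad n_2=\Big\lfloor\frac{N\log(1/p)}{4\kappa(r+1)N_0D}\Big\rfloor,\qquad n=\max\{n_1,n_2\}.$$

The starting and target values of the first coordinate are

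$$u_0=\Big(\frac{8N\Delta}{\gamma\eta}\Big)^{1/2},\qquad U=\frac{u_0}{10}\,e^{\tau n/2}\ \ge\ c\,u_0\,e^{c\Gamma_I(p)/D}. \tag{4}$$

Let $\chi$ vanish outside $[0,r]$, and let

$$\chi(s)=\begin{cases}(r-\frac32)(3s^2-2s^3)+s^2-s^3,&0\le s\le1,\\ r-\frac12-s,&1\le s\le r-1,\\ \frac12(r-s)^2,&r-1\le s\le r.\end{cases}$$

This is a single tooth with a steep rise and a long descent. It has a Lipschitz derivative, $0\le\chi\le r$, and $|\chi'|\le1$ on $[1,r]$.

Put $s(u)=\theta^{-1}\log(u/U)$ and let $M\in\{-1,+\infty\}$. For $i=1,\dots,r$ define $\psi_i(u)=0$ for $u\le0$, and

$$\psi_i(u)=\gamma\theta^2u^2\sum_{\substack{j\in\mathbb Z,\ j\le M\\ j\equiv i\ (\mathrm{mod}\ r)}}\chi\big(s(u)-j\big)\qquad\text{for }u>0.$$

At most one term of the sum is non-zero. With $\chi$ evaluated at the corresponding $s(u)-j$,

$$0\le\psi_i\le r\gamma\theta^2u^2,\qquad \psi_i'=\gamma\theta u\,(\chi'+2\theta\chi),\qquad \psi_i''=\gamma\,(\chi''+3\theta\chi'+2\theta^2\chi)\ \text{ a.e.} \tag{5}$$

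In particular, $\psi_i'$ is Lipschitz on $\mathbb R$ with a constant independent of $U$.

**Definition 2.1.** Let $0<\lambda\le c_1u_0$. A *ratchet problem* is an instance of (1) in the variable $x=(u,y)\in\mathbb R^2$, with $x_0=(u_0,u_0)$, such that:

- $f_i(x)=\psi_i(u)$ for $i\le r$, and $f_i=0$ for $i>r+1$;
- $f_{r+1}$ is non-negative, has a Lipschitz gradient, and satisfies $f_{r+1}(x)\le3r\gamma\theta^2u^2+2\lambda\|x\|$ whenever $u\ge\lambda$;
- either $R=0$, or $R$ is the indicator function of $\{u\le y\}$. In the second case all the $S_k$ are required to be diagonal.

Let $\mathcal A=\{1,\dots,r+1\}$. Assumption 2 gives $N\ge1/\delta\ge2(r+1)$. A cycle is called *active* if its batch meets $\mathcal A$.

**Lemma 2.2.** *Suppose that Assumption 2 holds, and consider a ratchet problem. Let a cycle of size $b\in\{b_0,\dots,b_{I-1}\}$ start at $z=(\xi,y)\in\operatorname{dom}R$, where*
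$$\xi\ge\frac{u_0}{10},\qquad \|z\|\le\frac{40\,\xi^2}{\tau u_0}. \tag{6}$$
*Let $\xi'$ be the first coordinate at the end of the cycle.*

*(a) We have $\sum_{i=1}^Nf_i(z)\le\gamma\eta\xi^2/8$, and the cycle has length at most $\xi/2$.*

*(b) If $\xi<U$ and the batch is uniform among the subsets of size $b$ that meet $\mathcal A$, then $\mathbb E[(\xi/\xi')^2]\le(1-\tau)^2$. This also holds when the additional samples are conditioned to avoid $\mathcal A$.*

*Proof* (a) By (6), $\xi\ge\lambda$ and $2\lambda\|z\|\le\gamma\theta^2\xi^2$. Hence $f_{r+1}(z)\le4r\gamma\theta^2\xi^2$. Together with (5) this gives
$$\sum_if_i(z)\le(r^2+4r)\gamma\theta^2\xi^2\le2r^2\gamma\theta^2\xi^2=\gamma\eta\xi^2/8.$$
Lemma 2.1 bounds the length by $\xi/2$. If the batch contains only one element of $\mathcal A$, the same lemma gives the better bound
$$\text{length}\le\theta\xi\sqrt{8r/\eta}. \tag{7}$$

(b) Call $i\le r$ *descending* if $s(\xi)-j\in[1,r-2]$ for some integer $j\equiv i\pmod r$. Since $s(\xi)<0$, such a $j$ satisfies $j\le M$. At least $r-3$ indices are descending. Call the cycle *good* if its batch $\mathcal B$ meets $\mathcal A$ in a single index $i$, this index is descending, and no additional sample of the cycle meets $\mathcal A$.

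We claim that a good cycle satisfies
$$s(\xi')\ge s(\xi)+\sigma. \tag{8}$$
On the interval where $s(u)-j\in[1,r-1]$, formula (5) and $2\theta r\le1/2$ show that $\psi_i$ is concave and that
$$\tfrac12\gamma\theta u\le-\psi_i'(u)\le\gamma\theta u.$$
Let the first coordinate of $x_k=(u,y)$ lie in this interval. Then $\nabla f_{\mathcal B}(x_k)=(-g,0)$ with $g=|\psi_i'(u)|/b$.

If $R=0$, the first coordinate of $d_k$ is $\alpha_k(S_k^{-1})_{11}\,g\in[a_1g,a_2g]$. In the constrained case write $S_k=\operatorname{diag}(s_1,s_2)$ and $\ell=\alpha_kg/s_1$. If $u+\ell\le y$, the first coordinate of $d_k$ is $\ell$. Otherwise both coordinates of $v_k$ equal
$$\frac{s_1(u+\ell)+s_2y}{s_1+s_2}\in\Big[u+\frac{\alpha_kg}{s_1+s_2},\ u+\ell\Big].$$
In every case the first coordinate of $d_k$ lies in $[a_1g/2,a_2g]$. Since $t/2\le\log(1+t)\le t$ on $[0,1]$, passing from $x_k$ to $v_k$ raises $s$ by an amount in
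$$\Big[\frac{a_1\gamma}{8b},\ \frac1{\kappa b}\Big].$$

The cycle has at most $\kappa b$ iterations. By induction, the first coordinates of all its points $x_k$ and $v_k$ stay in the interval above. Concavity then gives
$$H_{\mathcal B}(v_k)-H_{\mathcal B}(x_k)\le\nabla f_{\mathcal B}(x_k)^Td_k\le q_k\le\eta q_k,$$
so $t_k=1$. No iteration is idle, because $d_k\ne0$. The test (3) reads $0\le C_{max}\zeta_k$ and is passed. The cycle therefore makes $m(b)\ge b/\kappa$ full steps, which proves (8).

A cycle that is not good falls under one of two cases.

- The batch meets $\mathcal A$ in a single index, which is not descending. By symmetry this has probability at most $4/r$.
- The batch contains at least two elements of $\mathcal A$, or an additional sample meets $\mathcal A$. An unconditioned batch meets $\mathcal A$ with probability at least $b/N$, and contains two of its elements with probability at most $r^2(b/N)^2$. This case therefore has probability at most
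$$\frac{r^2b}N+\frac{\kappa bD(r+1)}N\le2\kappa r^2\delta=\frac{\theta\sigma}{24}.$$

In particular, the cycle is good with probability at least $1/2$.

Put $Z=(\xi/\xi')^2$. For a good cycle, $Z\le e^{-2\theta\sigma}\le1-\theta\sigma$. We have $(1-t)^{-2}\le1+6t$ on $[0,1/2]$. So (7) gives $Z\le1+6\theta\sqrt{8r/\eta}$ in the first case, and part (a) gives $Z\le4$ in the second. By the choice of $r$,
$$\mathbb E[Z]\le1-\frac{\theta\sigma}2+24\theta\sqrt{\frac8{\eta r}}+\frac{\theta\sigma}8\le1-\frac{\theta\sigma}4\le(1-\tau)^2.$$
The probability bounds used here remain valid when the additional samples are conditioned to avoid $\mathcal A$. □

The point $x_0$ satisfies (6). By part (a) and (4), every ratchet problem has $H_{\mathcal N}(x_0)\le\Delta$.

Write $x_k=(u_k,y_k)$ and $k_*=\inf\{k:u_k\ge U\}$. Let $E$ be the event that $k_*<\infty$ and

$$u_k\ge\frac{u_0}{20},\qquad \|x_k-x_0\|\le\frac{40\min\{u_k,U\}^2}{\tau u_0}\qquad\text{for all }k\le k_*. \tag{9}$$

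**Lemma 2.3.** *Under Assumption 2, $\mathbb P(E)>p$ for every ratchet problem and every selection rule allowed by Definition 2.1.*

*Proof* An inactive cycle consists of one idle iteration, so it changes neither the iterate nor the batch size. Each draw is active with probability at least $1/N$. Number the active cycles $h=0,1,\dots$. Let $z_h$ be the starting point of cycle $h$ and $\xi_h$ its first coordinate. Given the run before its draw, the batch of cycle $h$ is uniform among the subsets of the current size that meet $\mathcal A$. Define
$$W_h=\frac1{\xi_h^2}\Big(\sum_{l<h}\xi_l+\frac2\tau\,\xi_h\Big),\qquad\text{so that}\quad W_0=\frac2{\tau u_0}.$$
Let $\bar h$ be the first $h$ at which one of the following holds:

(A) $\xi_h\ge U$;

(B) the size of cycle $h$ is not among $b_0,\dots,b_{I-1}$;

(C) $W_h>10e^{-\tau h/2}W_0$.

If (C) fails at $h$, then
$$\xi_h\ge\frac{u_0}{10}e^{\tau h/2},\qquad \sum_{l\le h}\xi_l\le\frac{20\,\xi_h^2}{\tau u_0}. \tag{10}$$
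The first inequality and (4) give $\bar h\le n$.

By induction, (6) holds at $z_h$ for all $h<\bar h$. Indeed, Lemma 2.2(a) applied to the earlier cycles gives
$$\|z_h\|\le\sqrt2\,u_0+\tfrac12\sum_{l<h}\xi_l\le2\sum_{l\le h}\xi_l,$$
and (10) applies. Every point $x=(u,y)$ of a cycle $h<\bar h$, including its end point, therefore satisfies $\min\{u,U\}\ge\xi_h/2$ and $\|x-x_0\|\le\frac12\sum_{l\le h}\xi_l$. By (10), the event $E$ occurs whenever (A) holds at $\bar h$. It remains to bound the probabilities of (B) and (C).

For $h<\bar h$, Lemma 2.2(b) and Jensen's inequality bound the conditional means of both $(\xi_h/\xi_{h+1})^2$ and $\xi_h/\xi_{h+1}$ by $1-\tau$. The conditional mean of $W_{h+1}$ is thus at most
$$(1-\tau)\Big(W_h+\frac1{\xi_h}\Big)\le(1-\tau)\Big(1+\frac\tau2\Big)W_h\le e^{-\tau/2}W_h.$$
So $e^{\tau h/2}W_h$, stopped at $\bar h$, is a non-negative supermartingale. Markov's inequality gives
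$$\mathbb P\big(\text{(C) holds at }\bar h\big)\le\tfrac1{10}. \tag{11}$$

Suppose first that $n=n_1$. A rejection requires an additional sample that meets $\mathcal A$. A cycle $h<\bar h$ of size $b$ thus ends in a rejection with conditional probability at most
$$\pi_b=\kappa(r+1)Db/N.$$
Let $X$ be the sum of $1/\pi_b$ over the cycles $h<\bar h$ that end in a rejection. Then $\mathbb E[X]\le n$. If (B) holds at $\bar h$, each of the first $I$ sizes has produced a rejection, and so $X\ge\Lambda_I/(\kappa(r+1)D)$. By Markov's inequality this has probability at most $1/10$. With (11) we obtain $\mathbb P(E)\ge4/5>p$.

Suppose now that $n=n_2$. We may assume that the additional samples are read consecutively from one sequence of independent uniform indices, independent of all other randomness. Let $F$ be the event that its first $n\,m(N_0)D$ entries avoid $\mathcal A$. Then
$$\mathbb P(F)\ge\exp\Big(-\frac{2(r+1)\,n\kappa N_0D}N\Big)\ge\sqrt p .$$
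Idle iterations read no entries. On $F$, the first $n$ active cycles therefore contain no rejection, and (B) does not hold at $\bar h$. By the last sentence of Lemma 2.2(b), estimate (11) also holds conditionally on $F$. Hence $\mathbb P(E)\ge\frac9{10}\sqrt p>p$. □

We now choose $f_{r+1}$ so that the later iterations cannot quickly undo the climb, whatever their batch size.

**Theorem 2.1.** *Suppose that Assumption 2 holds. Let $\Delta>0$, $p\in(0,1/2]$ and $0<\varepsilon\le c\sqrt{\Delta/N}$. There is a problem in $\mathbb R^2$ with $R=0$, satisfying Assumption 1 with $L=L_0$, such that for every selection rule, with probability greater than $p$,*
$$T_\varepsilon>\frac{c\Delta}{N\varepsilon^2}\,e^{c\Gamma_I(p)/D}\qquad\text{and}\qquad\liminf_{k\to\infty}H_{\mathcal N}(x_k)\ge c\Delta\,e^{c\Gamma_I(p)/D}.$$

*Proof* Take $M=-1$ and $\lambda=2N\varepsilon$. The restriction on $\varepsilon$ ensures that $\lambda\le c_1u_0$. Define
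$$\rho(u)=\lambda^2+2\gamma\theta^2\int_0^u\max\{0,\min\{t,U-t\}\}\,dt,\qquad w(x)=\lambda\big(y-u_0-2\mu^2(u-u_0)\big).$$
The function $\rho$ equals $\lambda^2$ on $(-\infty,0]$ and a constant $\bar\rho$ on $[U,\infty)$. Direct integration gives
$$\tfrac12\gamma\theta^2\min\{u,U\}^2\le\rho(u)-\lambda^2\le\gamma\theta^2u^2\qquad(u\ge0). \tag{12}$$
Moreover, $(\rho')^2\le8\gamma\theta^2\rho$, $|\rho''|\le2\gamma\theta^2$ a.e., and $\|\nabla w\|\le3\mu^2\lambda\le3\mu^2\sqrt\rho$.

Fix a smooth odd function $\Phi$ with $0\le\Phi'\le1$, $\Phi'=1$ on $[-\frac12,\frac12]$ and $\Phi'=0$ outside $[-\frac34,\frac34]$. Put
$$f_{r+1}(x)=\rho(u)\Big(1+\Phi\Big(\frac{w(x)}{\rho(u)}\Big)\Big).$$
Then $\rho/4\le f_{r+1}\le2\rho$, so (12) gives the growth condition of Definition 2.1. The gradient of $f_{r+1}$ is continuous. With $t=w/\rho$, its Hessian away from the lines $u\in\{0,U/2,U\}$ is
$$\frac{\Phi''(t)}\rho\,(t\nabla\rho-\nabla w)(t\nabla\rho-\nabla w)^T+\big(1+\Phi(t)-t\Phi'(t)\big)\nabla^2\rho .$$
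The estimates above bound this matrix by a constant. We have thus defined a ratchet problem that satisfies Assumption 1 with $L=L_0$.

Only $f_{r+1}$ depends on $y$. Consequently,
$$|w(x)|\le\rho(u)/2\quad\Longrightarrow\quad\|\nabla f_{\mathcal N}(x)\|\ge\partial_yf_{\mathcal N}(x)=\lambda/N>\varepsilon. \tag{13}$$
Assume that $E$ occurs. For $k\le k_*$, (9), (12) and $\lambda\le c_1u_0$ give
$$|w(x_k)|\le3\mu^2\lambda\|x_k-x_0\|\le\rho(u_k)/4.$$

Next consider an iterate with $u_k\ge U$. Every $j\le-1$ has $s(u_k)-j\ge1$, and $-1\le\chi'+2\theta\chi\le0$ on $[1,\infty)$. Also, all the $\psi_i$ vanish on $[2U,\infty)$, because $e^{\theta r}<2$. For any batch, including the full sample, it follows that $\nabla f_{\mathcal N_k}(x_k)=(-g_1,g_2)$ with
$$0\le g_2\le\lambda,\qquad g_1=2\mu^2g_2+g_0,\qquad 0\le g_0\le2\gamma\theta U,$$
where $g_0=0$ if $u_k\ge2U$. The step is $-t\alpha_kS_k^{-1}\nabla f_{\mathcal N_k}(x_k)$ for some $t\in[0,1]$. Therefore
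$$u_{k+1}-u_k\ge t\alpha_k\Big(\frac{g_1}\mu-\mu g_2\Big)\ge\frac{t\alpha_kg_1}{2\mu},\qquad \|x_{k+1}-x_k\|\le2t\alpha_k\mu g_1 .$$

Thus $u_k$ is non-decreasing from $k_*$ on. For all $k\ge k_*$ we obtain
$$H_{\mathcal N}(x_k)\ge\frac{\bar\rho}{4N}\ge\frac{\gamma\theta^2U^2}{8N},$$
which proves the second claim by (4).

The same inequalities give $\|x_{k+1}-x_k\|\le4\mu^2(u_{k+1}-u_k)$ and $u_{k+1}-u_k\le U+4a_2\mu^2\lambda$. The term $U$ is absent once $u_k\ge2U$. Hence, for $k\ge k_*$,
$$u_k-u_{k_*}\le2U+4a_2\mu^2\lambda(k-k_*),$$
$$|w(x_k)|\le\frac{\bar\rho}4+24\mu^4\lambda U+48a_2\mu^6\lambda^2(k-k_*).$$
The middle term is at most $\bar\rho/8$, since $\lambda\le10c_1U$. The last term is at most $\bar\rho/8$ for $k-k_*\le cU^2/\lambda^2$. By (13), $T_\varepsilon>cU^2/\lambda^2$ on $E$. Formula (4) and Lemma 2.3 complete the proof. □

In the convex example, the last component cancels the oscillations of the others. The constraint $u\le y$ makes the second coordinate record the climb of the first.

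**Theorem 2.2.** *Suppose that Assumption 2 holds. Let $\Delta>0$, $p\in(0,1/2]$ and $0<\varepsilon\le c\Delta$. There is a problem in $\mathbb R^2$, satisfying Assumption 1 with $L=L_0$, with the following properties.*

*(a) The function $f_{\mathcal N}$ is strictly convex and coercive, and $R$ is the indicator function of a half-plane. All the $f_i$ and $R$ vanish at the solution $x^*=0$, and $\|x_0-x^*\|^2=16N\Delta/(\gamma\eta)$.*

*(b) For every selection rule with diagonal $S_k$, with probability greater than $p$,*
$$H_{\mathcal N}(x_k)-H_{\mathcal N}(x^*)>\varepsilon\qquad\text{for all }k\le\frac{c\Delta}\varepsilon\,e^{c\Gamma_I(p)/D}.$$

*Proof* Take $M=+\infty$ and $\lambda=80N\varepsilon/u_0$, and let $R$ be the indicator function of $\{u\le y\}$. The restriction on $\varepsilon$ ensures that $\lambda\le c_1u_0$.

The function $\Xi(s)=\sum_{j\in\mathbb Z}\chi(s-j)$ has period one. On $[0,1]$ it is the sum of $\chi(s)\in[0,r]$ and of $r-1$ functions with Lipschitz constant one. Its maximum $\bar\Xi$ therefore satisfies $0\le\bar\Xi-\Xi\le2r$. For $u>0$ we have $\sum_{i\le r}\psi_i(u)=\gamma\theta^2u^2\,\Xi(s(u))$.

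Let $\varphi(y)=\lambda\big(\sqrt{\lambda^2+y^2}-\lambda\big)$. Then $0<\varphi''\le1$, $|\varphi'|\le\lambda$, and $\lambda(|y|-\lambda)\le\varphi(y)\le\lambda|y|$. Put
$$f_{r+1}(x)=\gamma\theta^2\,\bar\Xi\,u^2-\sum_{i=1}^r\psi_i(u)+\varphi(y).$$
This defines a ratchet problem that satisfies Assumption 1 with $L=L_0$. Its smooth part is
$$f_{\mathcal N}(x)=\frac{\gamma\theta^2\,\bar\Xi\,u^2+\varphi(y)}N,$$
which proves (a). Since $\lambda\le u_0/40$, we also have
$$y\ge u_0/20\quad\Longrightarrow\quad H_{\mathcal N}(x)\ge\frac{\lambda u_0}{40N}>\varepsilon. \tag{14}$$

Assume that $E$ occurs. The iterates are feasible, so $y_k\ge u_k\ge u_0/20$ for $k\le k_*$, and $y_{k_*}\ge U$.

For every batch, $|\partial_yf_{\mathcal N_k}|\le\lambda$. As $S_k$ is diagonal, the scaled gradient step lowers $y$ by at most $a_2\lambda$. If the resulting point has $u>y$, the projection replaces both coordinates by a weighted average of them, which raises $y$. Hence $y_{k+1}\ge y_k-a_2\lambda$ at every iteration. It follows that
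$$y_k\ge\frac U2\ge\frac{u_0}{20}\qquad\text{for }k_*\le k\le k_*+\frac U{2a_2\lambda}.$$
By (14), the gap exceeds $\varepsilon$ for all $k\le Uu_0/(160a_2N\varepsilon)$. Formula (4) and Lemma 2.3 give (b). □

By (a), the proximal gradient method with step $1/L_0$ reaches accuracy $\varepsilon$ on this problem in $O(N\Delta/\varepsilon)$ iterations.

The proof of Lemma 2.3 uses the fact that idle iterations skip the test. Testing them as well still leaves a bound that is exponential in the number of batch sizes.

**Proposition 2.1.** *Modify Step 2 so that, when $q_k=0$, the iteration continues at Step 4 with $\bar x_k=x_k$. Then Theorems 2.1 and 2.2 hold with probability at least $4/5$ and with $I$ in place of $\Gamma_I(p)$.*

*Proof* Use $n=\lfloor I/(20\kappa(r+1)D)\rfloor$ in (4). If $n=0$, the event $E$ is certain, so let $n\ge1$. Inactive cycles still leave the iterate unchanged, but they can now end in a rejection. Only the estimate for (B) in Lemma 2.3 has to be replaced.

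Consider the cycles, active or not, that have one of the first $I$ sizes and start when at most $n$ active cycles have taken place. At most $n+1$ of them are active. Given the past, such a cycle of size $b$ is active with probability at least $b/N$, and it ends in a rejection with probability at most $\kappa(r+1)Db/N$. The expected number of rejections in these cycles is therefore at most
$$\kappa(r+1)D(n+1)\le I/10.$$
If (B) holds at $\bar h$, they contain $I$ rejections. This has probability at most $1/10$, and (11) gives $\mathbb P(E)\ge4/5$. □

### 2.3 The upper bound

In this subsection $D=1$. The positive constants $c,C$ depend only on $L,\alpha_{min},\alpha_{max},\mu,\eta,\beta,c_{min}$. We write $H_i$ and $\bar q_i$ for the quantities attached to the sample $\{i\}$.

At a non-idle iteration with $N_k<N$, let $\mathcal V_k$ be the set of indices $i$ for which (3) fails with $\mathcal D_k=\{i\}$, and let $\nu_k=|\mathcal V_k|$. At all other iterations put $\nu_k=0$. The descent inequality of [1, Lemma 2.3] corresponds to $\nu_k=0$. The next lemma covers every value of $\nu_k$.

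**Lemma 2.4.** *Under Assumption 1, every non-idle iteration with $N_k<N$ satisfies*
$$H_{\mathcal N}(\bar x_k)\le\Big(1+\frac{C\nu_k}{N_k}\Big)H_{\mathcal N}(x_k)-\frac{c_{min}}{2N}\sum_{i\notin\mathcal V_k}|\bar q_i(x_k)|+C_{max}\zeta_k .$$

*Proof* We drop the index $k$ and write $\mathcal B=\mathcal N_k$, $b=N_k$ and $H=H_{\mathcal N}(x)$. All gradients are taken at $x$. Put
$$Q=\sum_{i\notin\mathcal V}|\bar q_i(x)|,\qquad V=\sum_{i\in\mathcal V}\|\nabla f_i-\nabla f_{\mathcal B}\|,\qquad e_i=\nabla f_i^Td+R(v)-R(x).$$
Let $e_{\mathcal B}$ be the average of the $e_i$ over $\mathcal B$. Since $q\le0$,
$$e_{\mathcal B}\le-\frac{\|d\|^2}{2a_2},\qquad |e_i-e_{\mathcal B}|\le\|\nabla f_i-\nabla f_{\mathcal B}\|\,\|d\|. \tag{15}$$
Smoothness of $f_i$ and convexity of $R$ give $H_i(\bar x)-H_i(x)\le te_i+\frac L2\|d\|^2$. We use this for $i\in\mathcal V$ and use (3) for $i\notin\mathcal V$. Summing, we get
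$$N\big(H_{\mathcal N}(\bar x)-H\big)\le V\|d\|+\frac{\nu L}2\|d\|^2-c_{min}Q+NC_{max}\zeta. \tag{16}$$

A non-negative function $f$ with an $L$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2Lf$. Moreover, $f_{\mathcal B}(x)\le H_{\mathcal B}(x)\le NH/b$. Using also Lemma A.1(a),(c) and Step 3, we obtain
$$V^2\le4L\nu\Big(1+\frac\nu b\Big)NH,\qquad \|d\|^2\le\frac{2a_2}{\eta t_{min}}H_{\mathcal B}(x)\le\frac{CNH}b. \tag{17}$$
In view of (16) and (17), it suffices to show that
$$V\|d\|\le\frac{c_{min}}2Q+\frac{C\nu NH}b. \tag{18}$$
If $\nu>b/2$, this follows at once from (17).

Let $\nu\le b/2$ and put $\vartheta=\bar\alpha/(4a_2)\le1$. For $i\notin\mathcal V$, insert the point $x+\vartheta d$ in the minimization that defines $\bar q_i(x)$. Convexity of $R$ yields
$$-e_i\le\frac{|\bar q_i(x)|}\vartheta+\frac{\|d\|^2}{8a_2}.$$
For $i\in\mathcal V$ use the second inequality in (15). Summing over $i\in\mathcal B$ gives
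$$b|e_{\mathcal B}|\le\frac Q\vartheta+\frac{b\|d\|^2}{8a_2}+\frac b2|e_{\mathcal B}|+V\|d\|.$$
By the first inequality in (15), $b\|d\|^2/(8a_2)\le Q/\vartheta+V\|d\|$. Hence $\|d\|\le C\big(\sqrt{Q/b}+V/b\big)$. Young's inequality now gives $V\|d\|\le c_{min}Q/2+CV^2/b$, and (18) follows from (17). □

**Theorem 2.3.** *Suppose that Assumption 1 holds and $D=1$. Let $\varepsilon>0$, $p\in(0,1/2]$, $\Gamma=\Gamma_J(p)$ and $\bar\Delta=\Delta+C_{max}\bar\zeta$. For every selection rule and every choice of $m(\cdot)$, with probability at least $1-p$,*
$$\sup_kH_{\mathcal N}(x_k)\le\bar\Delta\,e^{C\Gamma}\qquad\text{and}\qquad T_\varepsilon\le CN\Big(N\Gamma+\frac{\bar\Delta\,e^{C\Gamma}}{\varepsilon^2}\Big).$$

*Proof* Let $\iota_k$ be the indicator of a rejection at iteration $k$. Given the run up to the draw of $\mathcal D_k$, its mean is $\nu_k/N$. Since $1-e^{-t}\ge t/2$ on $[0,1]$, the process
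$$\exp\Big(\sum_{j<k}\frac{N_0}{N_j}\Big(\frac{\nu_j}{2N}-\iota_j\Big)\Big)$$
is a non-negative supermartingale starting at one. By the maximal inequality, with probability at least $1-p/2$ it never exceeds $2/p$. Each size produces at most one rejection, so $\sum_j\iota_jN/N_j\le\Lambda_J$. On this event,
$$\sum_k\frac{\nu_k}{N_k}\le2\Lambda_J+\frac{2N}{N_0}\log\frac2p\le4\Gamma. \tag{19}$$

Put $Y_k=H_{\mathcal N}(x_k)+C_{max}\sum_{j\ge k}\zeta_j$. By Lemma 2.4, $Y_{k+1}\le(1+C\nu_k/N_k)Y_k$ at accepted mini-batch steps. At all other iterations $Y_{k+1}\le Y_k$. So the sequence
$$\tilde Y_k=Y_k\exp\Big(-C\sum_{j<k}\frac{\nu_j}{N_j}\Big)$$
is non-increasing, and $\tilde Y_0\le\bar\Delta$. Together with (19), this proves the first claim.

Consider a non-idle iteration $k<T_\varepsilon$ with $\nu_k=0$. We claim that $Y_{k+1}\le Y_k-c\varepsilon^2$. If $N_k=N$, this follows from Step 3 and Lemma A.1(b),(c). If $N_k<N$, the trial point is accepted. The claim then follows from Lemma 2.4, Lemma A.1(b) and the inequality $\frac1N\sum_i|\bar q_i|\ge|\bar q_{\mathcal N}|$, which is immediate from (2).

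On the event (19), each such iteration lowers $\tilde Y_k$ by at least $c\varepsilon^2e^{-C\Gamma}$. On the same event, at most $4N\Gamma$ iterations have $\nu_k\ge1$. The number of non-idle iterations before $T_\varepsilon$ is then at most
$$K=4N\Gamma+C\bar\Delta e^{C\Gamma}\varepsilon^{-2}.$$

It remains to count the idle iterations. A batch $\mathcal B$ gives an idle iteration at $x$ exactly when $-\nabla f_{\mathcal B}(x)\in\partial R(x)$. Let $x$ be non-stationary, and place the indices on a circle in uniformly random order. Each of the $N$ arcs of $b$ consecutive indices is a uniform subset of size $b$. The gradients of these arcs average to $\nabla f_{\mathcal N}(x)$. Since $\partial R(x)$ is convex, at least one arc is not idle. A fresh batch is therefore non-idle with probability at least $1/N$.

An idle iteration keeps the iterate and is followed by a fresh draw. Call the pair $(2l,2l+1)$ a success if $2l\ge T_\varepsilon$, or if it contains a non-idle iteration that precedes $T_\varepsilon$. Each pair is a success with conditional probability at least $1/N$. Let $l_*=\lceil8N(K+\log(2/p))\rceil$. The number of successes among the first $l_*$ pairs stochastically dominates a binomial variable with mean $l_*/N$. By the Chernoff bound, it exceeds $K$ with probability at least $1-p/2$. If this happens and (19) holds, then $T_\varepsilon\le2l_*$. Since $\log(2/p)\le2\Gamma$, the second claim follows. □

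## 3 Consequences for the parameter settings

In this section we fix $\Delta=1$, $L\ge L_0$, and the parameters $\alpha_{min},\alpha_{max},\mu,\eta,\beta,c_{min},C_{max},\bar\zeta$. Constants may depend on all the fixed quantities. For a given selection rule, let $K(\varepsilon,p)$ be the least integer $K$ such that $\mathbb P(T_\varepsilon>K)\le p$ for every problem with $N$ components that satisfies Assumption 1.

### 3.1 The growth of the mini-batch

**Corollary 3.1.** *Fix $N_0$, and let $D=1$ and $m(b)=b$. There are $c,C>0$ such that, for all large $N$, every schedule, every selection rule, $p\in(0,1/2]$ and $0<\varepsilon\le c/\sqrt N$,*
$$e^{c\Gamma_J(p)}\,\varepsilon^{-2}\le K(\varepsilon,p)\le e^{C\Gamma_J(p)}\,\varepsilon^{-2}.$$

*Proof* Take $\kappa=1$, and let $I$ be the number of sizes not exceeding $\delta N$. For large $N$ we have $I\ge1$, and Assumption 2 holds. The remaining sizes contribute at most $N/\delta$ to $\Lambda_J$. Since $\Gamma_I(p)\ge N/N_0$,
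$$\Gamma_J(p)\le(1+N_0/\delta)\,\Gamma_I(p).$$
Apply Theorems 2.1 and 2.3. The powers of $N$ are absorbed by the exponentials, because $N\le N_0\Gamma_J(p)$. □

Table 1 lists three schedules. The experiments in [1] use the first one, with $m(b)=b$ and $N_0\in\{1,10\}$.

| Size after a rejection | $\Lambda_J$ | $\varepsilon^2K(\varepsilon,1/2)$ |
|---|---|---|
| $b+1$ | $N\log N+O(N)$ | $N^{\Theta(N)}$ |
| $\min\{2b,N\}$ | between $N/N_0$ and $2N/N_0$ | $e^{\Theta(N)}$ |
| $N$ | $N/N_0$ | $e^{\Theta(N)}$ |

**Table 1:** Worst-case complexity in the setting of Corollary 3.1.

The last row shows that the complexity stays exponential even if the first rejection triggers the full sample. For the first schedule, Proposition 2.1 gives the lower bound $e^{cN}\varepsilon^{-2}$ even if idle iterations are tested.

### 3.2 Expected complexity

**Corollary 3.2.** *Fix $N_0$, $D$ and $m(N_0)$, and define $L_0$ with $\kappa=\max\{m(N_0)/N_0,\,N_0/m(N_0)\}$. Let $N$ be large and $0<\varepsilon\le c/\sqrt N$. For every schedule, every choice of the remaining values $m(b)$ and every selection rule, $K(\varepsilon,1/2)\ge e^{cN}\varepsilon^{-2}$. Moreover,*
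$$\sup\ \mathbb E[T_\varepsilon]=\sup\ \mathbb E\Big[\liminf_{k\to\infty}H_{\mathcal N}(x_k)\Big]=+\infty,$$
*where the suprema run over the problems in $\mathbb R^2$ with $N$ components and $R=0$ that satisfy Assumption 1.*

*Proof* Assumption 2 holds with $I=1$, so Theorem 2.1 gives the first claim. For each $p$, the same theorem provides a problem on which both expectations are at least $p^{\,1-cN/(N_0D)}$ times a positive factor independent of $p$. The exponent is negative for large $N$. Let $p\to0$. □

Let $\tilde k$ be any finite random index after which $H_{\mathcal N}(x_{k+1})\le H_{\mathcal N}(x_k)+C_{max}\zeta_k$. Then $H_{\mathcal N}(x_{\tilde k})\ge\liminf_kH_{\mathcal N}(x_k)-C_{max}\bar\zeta$. For Prox-SAM, the analogue of the constant assumed in [6, 7] therefore has no bound in terms of $N$, $L$, $\Delta$ and the parameters of the method.

### 3.3 The initial mini-batch

Let $D=1$, $m(b)=b$ and $\varepsilon=1/N$, and allow $N_0$ to depend on $N$. If $K(\varepsilon,1/2)$ is polynomial in $N$, then either $N_0>\delta N$, or Theorem 2.1 with $I=1$ gives $N/N_0=O(\log N)$. In both cases
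$$N_0=\Omega(N/\log N).$$
Conversely, suppose that $N/\log N\le N_0<N$ and that the size doubles after each rejection. Then $\Gamma_J(1/2)\le3\log N$, and Theorem 2.3 gives a polynomial bound. In this setting, $N/\log N$ is the smallest order of the initial batch size that permits polynomial worst-case complexity.

## 4 Conclusions

We studied Prox-SAM on non-negative components with Lipschitz gradients. With a fixed initial batch size, a single additional index and $m(b)=b$, its worst-case complexity in the range of Corollary 3.1 is $e^{\Theta(\Gamma)}\varepsilon^{-2}$. No rule for the learning rates and metrics, and no growth schedule, removes the exponential dependence on $N$. For diagonal metrics, convexity of the objective does not remove it either.

The examples use non-convex components whose gradients have unbounded variance, and the constants in the construction are far too large to describe data sets of practical size. They do not conflict with the experiments in [1], whose losses have bounded gradients. They show that a polynomial guarantee requires further assumptions on the components or a change in the method.

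Three questions are left open: the complexity when every component is convex, the convex lower bound for non-diagonal metrics, and a matching upper bound for $D>1$.

## A Auxiliary results

The following estimates are standard for scaled proximal steps; see for example [12].

**Lemma A.1.** *Let $x\in\operatorname{dom}R$, $\alpha\in[\alpha_{min},\alpha_{max}]$ and $S\in\mathcal M_\mu$. Let $q=q^{\alpha,S}_{\mathcal B}(x)$, let $v$ be the minimizer in (2), and let $d=v-x$.*

*(a) $\|d\|^2\le2a_2|q|$. Moreover, $q=0$ if and only if $-\nabla f_{\mathcal B}(x)\in\partial R(x)$.*

*(b) $|q|\ge(a_1/a_2)\,|\bar q_{\mathcal B}(x)|$, and $|\bar q_{\mathcal N}(x)|\ge\bar\alpha\|G(x)\|^2/2$.*

*(c) If $\nabla f_{\mathcal B}$ is $L$-Lipschitz, Step 3 returns $t\ge t_{min}:=\min\{1,\beta/(a_2L)\}$.*

*Proof* The function minimized in (2) vanishes at $x$ and is $1/\alpha$-strongly convex in the $S$-norm. Hence
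$$|q|\ge\frac{\|d\|_S^2}{2\alpha}\ge\frac{\|d\|^2}{2a_2}.$$
In particular, $q=0$ exactly when $x$ is the minimizer, that is, when $-\nabla f_{\mathcal B}(x)\in\partial R(x)$. This proves (a). The first inequality in the display, applied with $\bar\alpha$ and the identity matrix, gives the second part of (b).

Let $x+\bar d$ be the minimizer that defines $\bar q_{\mathcal B}(x)$, and put $\vartheta=a_1/a_2\le1$. Then $\vartheta\mu/\alpha\le1/\bar\alpha$. Inserting $x+\vartheta\bar d$ in (2) and using the convexity of $R$ gives $q\le\vartheta\,\bar q_{\mathcal B}(x)$. This proves the first part of (b).

Finally, for $0<t\le\min\{1,1/(a_2L)\}$,
$$H_{\mathcal B}(x+td)-H_{\mathcal B}(x)\le t\Big(q-\frac{\|d\|^2}{2a_2}\Big)+\frac{Lt^2}2\|d\|^2\le tq\le\eta tq,$$
which proves (c). □
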